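# Recurrent convergence rates for convex density classes

Claude

*Autonomous unpublished manuscript*

**Summary:** Individual lower bounds usually provide a density at which a given estimator is slow for infinitely many sample sizes. We ask how slow the estimator must be at one density for all large sample sizes. We consider convex density classes that are closed under countable mixtures, direct or linearly indirect data, and bounded continuous linear targets in separable normed spaces. Up to powers of $\log n$, the answer is $\sup_m (r_{n,0}\cdots r_{n,m-1}/n)^{1/m}$, where $r_{n,j}$ is the minimax risk when errors in the most favourable $j$-dimensional subspace are ignored. Within this accuracy, it is the minimax risk divided by $n$ for every real functional. It is smaller than the minimax risk by a power of $n$ only if ignoring a bounded number of directions already gains a power of $n$.

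*AMS subject classification:* Primary 62G05, 62G20; secondary 62C20, 41A46.

*Key words and phrases:* Density estimation, individual lower bounds, Kolmogorov widths, minimax rates, superefficiency.

## 1 Introduction

A lower bound for the risk is most convincing when a single density realizes it, and does so at whatever sample size is available. Minimax bounds let the density change with the sample size. Individual bounds fix the density but usually hold only along a subsequence. In this paper we determine the price of asking for both properties.

We work in the model of Meister (2008). The unknown density $f$ belongs to a convex set $\mathcal F\subseteq L_1(\mathbb R^d)$. The i.i.d. observations $X_1,\dots,X_n$ have the density $\Phi_d(f)$, and the target $\Phi_t(f)$ lies in a separable real normed space $(T,\|\cdot\|)$. The known operators $\Phi_d$ and $\Phi_t$ are linear on the linear hull of $\mathcal F$ and continuous on $\mathcal F$, with the $L_1$-metric on densities. We assume that the diameter $D$ of $\Phi_t(\mathcal F)$ is positive and finite. These assumptions are in force throughout. Estimators may be randomized. For a fixed $k\ge1$, we write

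$$R_n(f)=\big(E_f\|\hat f_n-\Phi_t(f)\|^k\big)^{1/k},\qquad r_n=\inf_{\hat f_n}\sup_{f\in\mathcal F}R_n(f).$$

A positive sequence $(a_n)_n$ is an *individual rate* if some estimator satisfies

$$\limsup_{n\to\infty}R_n(f)/a_n<\infty\quad\text{for all }f\in\mathcal F.\tag{1.1}$$

We call it a *recurrent rate* if some estimator satisfies

$$\liminf_{n\to\infty}R_n(f)/a_n<\infty\quad\text{for all }f\in\mathcal F.\tag{1.2}$$

Thus $(a_n)_n$ fails to be recurrent exactly when every estimator has a density with $R_n(f)/a_n\to\infty$.

Meister (2008) proved that (1.1) implies $r_n=O(a_n)$ whenever $\mathcal F$ is a Baire space. His argument combines a category theorem with the dilution of the sample by artificial data. It yields bad densities along subsequences, as do the lower bounds of Antos and Lugosi (1998), Antos et al. (2000) and Bousquet et al. (2021, 2022). For the size of superefficiency sets, see Brown et al. (1997), Barron and Hengartner (1998) and Fraysse (2013).

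The closest bound for all sample sizes known to us is due to Birgé (1986); see also Devroye (1995). It implies that no null sequence is a recurrent rate for $L_1$-estimation of the densities on $[0,1]$ bounded by $2$. In that class $r_n$ does not tend to zero. There is also an analogue for linear operators. If $\sum_n\|A_n\|^{-1}<\infty$, then $\|A_nx\|\to\infty$ for some $x$ in the underlying Banach space. Müller and Vršovský (2009) derive this strengthening of the uniform boundedness principle from the plank theorem of Ball (1991).

Our main result (Section 2) expresses the optimal recurrent rate through minimax risks, up to logarithmic factors, for an arbitrary norm and without compactness assumptions. The lower bound requires the following condition, which every $L_1$-closed convex class satisfies.

**Condition B**

*If $f_1,f_2,\ldots\in\mathcal F$, $w_j\ge0$ and $\sum_jw_j=1$, then $\sum_jw_jf_j\in\mathcal F$.*

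Section 3 contains examples, and all proofs are given in Section 4.

## 2 Main results

For a finite-dimensional subspace $V\subseteq T$, put $\|y\|_V=\inf_{v\in V}\|y-v\|$. Let $r_n(V)$ be the minimax risk with this seminorm in place of $\|\cdot\|$. We define

$$r_{n,j}=\inf_{\dim V\le j}r_n(V),\qquad s_n=\sup_{m\ge1}\Big(\frac{r_{n,0}\,r_{n,1}\cdots r_{n,m-1}}{n}\Big)^{1/m}.\tag{2.1}$$

The numbers $r_n=r_{n,0}\ge r_{n,1}\ge\cdots$ are a statistical version of Kolmogorov widths.

**Theorem 2.1**

*(a) There are an estimator and a constant $C$, depending only on $k$, such that for all large $N$ that are powers of two,*

$$\sup_{f\in\mathcal F}\ \min_{N\le n<2N}R_n(f)\le C\,s_N(\log N)^{5/2}.$$

*In particular, $s_n(\log n)^{5/2}$ is a recurrent rate.*

*(b) Assume Condition B. For every estimator there is some $f\in\mathcal F$ with*

$$\lim_{n\to\infty}\frac{R_n(f)}{s_n(\log n)^{-4}}=\infty .$$

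*In particular, $s_n(\log n)^{-4}$ is not a recurrent rate.*

Part (a) uses the $N$ sample sizes of a dyadic block to try $N$ guesses. Each guess specifies the residues of finitely many rounded linear functionals of the target. The estimator is then of Hodges type, with a lattice of attracting points that moves with $n$. Formula (2.1) has the form of the entropy numbers of a diagonal operator (Gordon et al. (1987)), and the passage between widths and covering numbers follows ideas of Mityagin (1961).

Part (b) shows that, up to logarithms, nothing does better than this device. This remains so although (1.2) allows the good sample sizes to be arbitrarily sparse and the constant to depend on $f$.

**Corollary 2.2** *We have $r_n/n\le s_n\le r_n$, and $s_n=r_n/n$ if $T=\mathbb R$. For every $m\ge1$,*

$$r_{n,m-1}\,n^{-1/m}\le s_n\le\max\{r_{n,m},\ r_nn^{-1/m}\}.\tag{2.2}$$

*Consequently, $s_n=r_nn^{-o(1)}$ if and only if $r_{n,m}=r_nn^{-o(1)}$ for every fixed $m$.*

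Under Condition B, Meister's coincidence of individual and uniform rates therefore extends to (1.2), on the level of powers of $n$, exactly when no bounded number of directions carries the risk.

We do not claim that the exponents $5/2$ and $4$ are optimal. Theorem 2.1 also gives only coarse information when $s_n$ itself is of logarithmic order. A finer statement is possible when the minimax risk exceeds the two-point bounds. Put

$$h^2(f,g)=1-\int\sqrt{\Phi_d(f)\Phi_d(g)},\qquad \omega_V(u)=\sup\{\|\Phi_t(f)-\Phi_t(g)\|_V: f,g\in\mathcal F,\ h^2(f,g)\le u\},$$

and $\omega=\omega_{\{0\}}$. This is the modulus of continuity of Donoho and Liu (1991), written as a function of the squared Hellinger distance.

**Theorem 2.3** *Assume Condition B and $\omega(n^{-1}\log n)=o(r_n)$.*

*(a) If $\inf_nr_n>0$, then no null sequence is a recurrent rate.*

*(b) If $r_n\ge cn^{-\alpha}$ for some $c>0$ and $\alpha\in(0,1)$, then a nonincreasing sequence $(a_n)_n$ is not a recurrent rate whenever*

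$$\sum_n\frac1n\,(n^\alpha a_n)^{1/(1-\alpha)}<\infty.\tag{2.3}$$

*(c) For $k=1$ and every $\alpha\in(0,1/2)$, there is a problem with these assumptions and $r_n\asymp n^{-\alpha}$ in which every nonincreasing sequence violating (2.3) is a recurrent rate.*

Condition B cannot simply be dropped. Meister's class (2.1) of band-limited densities has the $L_2$-minimax risk of a classical smoothness class. Yet it admits individual rates arbitrarily close to $n^{-1/2}$, contrary to the conclusion of Theorem 2.3(b).

The bad densities cannot be found by a category argument either. Let $(f_i)_i$ be dense in $\mathcal F$, and alter any estimator on a sparse set of sample sizes so that it returns each $\Phi_t(f_i)$ infinitely often. For any positive $(a_n)_n$, we then have $\liminf_nR_n(f)/a_n=0$ on a dense $G_\delta$-set.

## 3 Applications and discussion

The following observation gives lower bounds for $r_{n,j}$. Suppose that the set

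$$K_n=\{\Phi_t(f)-\Phi_t(g):f,g\in\mathcal F,\ h^2(f,g)\le1/(2n)\}$$

contains the centred ball of radius $b$ of a $(j+1)$-dimensional subspace. If $\dim V\le j$, this ball contains some $y$ with $\|y\|_V=b$, by the theorem of Krein, Krasnosel'skii and Milman (see Pinkus (1985, Chapter II)). Inequality (4.2) below then yields

$$r_{n,j}\ge b/16.\tag{3.1}$$

### 3.1 Pointwise estimation and deconvolution

For a real functional under Condition B, the optimal recurrent rate is $r_n/n$ up to logarithms. This holds for every admissible $\Phi_d$. In particular, it covers pointwise deconvolution with an arbitrary known error density.

For a vector-valued example, take $\Phi_d=\mathrm{Id}$. Let $\mathcal F$ consist of the densities on $[0,1]$ in a closed Hölder ball of order $\beta$ that has the uniform density in its interior. Fix $x\in(0,1)$ and an integer $0\le q<\beta$, and put $\Phi_t(f)=(f^{(q)}(x),\dots,f(x))$ and $\alpha_j=(\beta-q+j)/(2\beta+1)$.

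Ignoring the first $j$ coordinates and using kernel estimators gives $r_{n,j}=O(n^{-\alpha_j})$ for $j\le q$. For the converse, choose smooth, compactly supported functions $\psi_0,\dots,\psi_q$ with integral zero and $\psi_i^{(l)}(0)=1_{\{i=l\}}$. With $b=n^{-1/(2\beta+1)}$, consider the densities

$$1+b^\beta\sum_i\theta_i\psi_i((\cdot-x)/b),\qquad|\theta|_2\le c.$$

For small $c$ they show that $K_n$ contains an ellipsoid with the semiaxes $cn^{-\alpha_j}$. Hence $r_{n,j}\asymp n^{-\alpha_j}$ by (3.1), and

$$s_n\asymp n^{-\alpha^*},\qquad\alpha^*=\min_{1\le m\le q+1}\Big\{\frac1m+\frac{\beta-q+(m-1)/2}{2\beta+1}\Big\}.$$

### 3.2 Global density estimation

Let $\Phi_d=\Phi_t=\mathrm{Id}$. Then $\omega(u)=O(u^{1/2})$ for the $L_1$-norm, and also for the $L_2$-norm if the densities are uniformly bounded. In these cases Theorem 2.3 applies to every closed convex class with $nr_n^2/\log n\to\infty$.

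Part (a) contains the asymptotic form of Birgé's theorem. Part (b) extends it to polynomial rates: if $r_n\ge cn^{-\alpha}$ with $\alpha<1/2$, and $\gamma>1-\alpha$, then every estimator has a density with $R_n(f)\ge n^{-\alpha}(\log n)^{-\gamma}$ for all large $n$.

For the supremum norm on the Hölder class above, we use Theorem 2.1. Take $\ell=\lceil\log n\rceil$ disjoint bumps of width $(n\log n)^{-1/(2\beta+1)}$. Then (3.1) and (2.2) give $s_n\ge c(n\log n)^{-\beta/(2\beta+1)}$. This is the minimax rate up to a logarithmic factor.

### 3.3 A smoothed target

Intermediate behaviour occurs as well. Let $\mathcal F$ contain all densities on $[0,1]$, and let $\Phi_d=\mathrm{Id}$. Put $\theta_i(f)=\sqrt2\int f(x)\cos(\pi ix)\,dx$ and $\Phi_t(f)=(e^{-i}\theta_i(f))_{i\ge1}\in\ell_2$.

The empirical coefficients give $r_{n,j}\le Ce^{-j}n^{-1/2}$ for all $j$. Perturb the first $j+1$ coefficients of the uniform density by a vector of length at most $(2n)^{-1/2}$. By (3.1), this gives a matching lower bound for $j\le\log n$. Hence

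$$r_n\asymp n^{-1/2},\qquad s_n\asymp n^{-1/2}\exp\big(-\sqrt{2\log n}\,\big).$$

The gain exceeds every power of $\log n$ but falls short of every positive power of $n$.

## 4 Proofs

Up to the proof of Theorem 2.3, the constants $c,C>0$ depend only on $k$. All priors have finite support. We write $R_n(f;V)$ for the risk in the seminorm $\|\cdot\|_V$.

The function $h^2$ is jointly convex. Replacing $g$ by $f+(g-f)/t$ therefore gives

$$\omega_V(tu)\le t\,\omega_V(u),\qquad t\ge1.\tag{4.1}$$

If $h^2(f,g)\le1/(2n)$, the minimum of the two joint densities of the sample has integral at least $\frac12(1-h^2(f,g))^{2n}\ge\frac18$. So every estimator satisfies

$$R_n(f;V)+R_n(g;V)\ge\tfrac18\|\Phi_t(f)-\Phi_t(g)\|_V.\tag{4.2}$$

Since $\omega(1)=D$, it follows that

$$r_n\ge D/(32n),\qquad s_n\ge D/(32n^2).\tag{4.3}$$

The first lemma is Meister's dilution argument, modified to use fewer observations.

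**Lemma 4.1** *Let $g\in\mathcal F$, $0<w\le1$ and $n'\ge2wn$. For every estimator $\hat f_n$ there is an estimator based on $n'$ observations whose $\|\cdot\|_V$-risk at any $f\in\mathcal F$ is at most $2R_n(wf+(1-w)g;V)/w$.*

**Proof:** Draw independent Bernoulli variables $\xi_1,\dots,\xi_n$ with mean $w$. Let $X_i^*$ be the next unused observation if $\xi_i=1$, and a simulated draw from $\Phi_d(g)$ otherwise. With an unlimited supply of observations, the $X_i^*$ are i.i.d. with the density $\Phi_d(wf+(1-w)g)$. Hence

$$w^{-1}\big(\hat f_n(X_1^*,\dots,X_n^*)-(1-w)\Phi_t(g)\big)$$

has risk $R_n(wf+(1-w)g;V)/w$ at $f$. Now draw the $\xi_i$ conditionally on $\sum_i\xi_i\le n'$. By Markov's inequality this event has probability at least $1/2$, so the $k$th moment of the error is at most doubled. $\square$

Taking $w=n'/(2n)$, we obtain

$$r_{n'}(V)\le4(n/n')\,r_n(V)\ \ (n'\le n),\qquad s_n\le s_{n'}\le16s_n\ \ (n'\le n\le2n').\tag{4.4}$$

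Next we need a minimax theorem that does not require compactness in $T$.

**Lemma 4.2** *Let $b=\sup_\Pi\inf_{\hat f_n}\big(\int R_n(f;V)^k\,d\Pi(f)\big)^{1/k}$. For every $\varepsilon>0$, some non-randomized estimator has $\sup_fR_n(f;V)\le2b+\varepsilon$.*

**Proof:** Let $(f_i)_i$ be dense in $\mathcal F$. Put $y_i=\Phi_t(f_i)$, and let $P_i$ be the law of the sample under $f_i$. Let $\mathcal E$ consist of all sequences $e=(e_i)_i$ in $L_\infty(\mathbb R^{dn})$ with

$$0\le e_i\le D,\qquad e_i+e_j\ge\|y_i-y_j\|_V\quad\text{a.e.}$$

This set is convex, and compact in the product of the weak\* topologies. The maps $e\mapsto\int e_i^k\,dP_i$ are convex and lower semicontinuous.

Every estimator defines an element of $\mathcal E$ by

$$e_i=\min\{D,\ E(\|\hat f_n-y_i\|_V\mid X_1,\dots,X_n)\},$$

and $\int e_i^k\,dP_i\le R_n(f_i;V)^k$ by Jensen's inequality. The minimax theorem of Fan (1953), applied to $\mathcal E$ and the priors on $\{f_i\}$, thus gives some $e\in\mathcal E$ with $\int e_i^k\,dP_i\le b^k$ for all $i$.

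Estimate by $y_I$, where $I$ is the first index with $e_I<\inf_je_j+\varepsilon$. Then $\|y_I-y_i\|_V\le2e_i+\varepsilon$ a.e., so the bound holds at every $f_i$. The loss is bounded and $\Phi_d,\Phi_t$ are continuous, so the risk is continuous on $\mathcal F$. The bound therefore holds everywhere. $\square$

We say that $\rho>0$ is *$\lambda$-attainable at $n$* if, for every prior $\Pi$, some estimator based on $n$ observations satisfies $\Pi(R_n\le\rho)\ge\lambda$. Here the risk is measured in the full norm. The next two lemmas draw consequences from attainability.

**Lemma 4.3** *Let $n\ge3$ and $n^{-4}\le\lambda\le1$. If $\rho$ is $\lambda$-attainable at $n$, then for every $V$,*

$$r_n(V)\le C\big(\rho+\omega_V(n^{-1}\log n)+Dn^{-3}\big).$$

**Proof:** We use the testing theorem of Le Cam (1986, Section 16.4). If $h^2\ge u$ between the members of two convex subsets of $\mathcal F$, then some test based on $n$ observations has both error probabilities at most $e^{-nu}$. The selection rule below is that of Birgé (2006).

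Fix a prior $\Pi$ with support $S$, and put $L=\lceil3k\lambda^{-1}\log n\rceil$. Apply attainability repeatedly, each time to $\Pi$ conditioned on the densities not yet estimated with risk at most $\rho$. This gives at most $L$ estimators and a set $S'\subseteq S$ with

$$\Pi(S\setminus S')\le(1-\lambda)^L\le n^{-3k},$$

such that at each $f\in S'$ one of the estimators has risk at most $\rho$. Move each estimate to a nearest point of the finite set $Y=\Phi_t(S)$. This at most doubles the risks on $S$. Compute these estimates from $n$ observations, and call the resulting list $Z$.

For $y,y'\in Y$ with $\|y-y'\|_V>0$, use $n$ further observations for Le Cam's test between the convex sets $\mathcal F(y,y')$ and $\mathcal F(y',y)$, where

$$\mathcal F(y,y')=\{g\in\mathcal F:\|\Phi_t(g)-y\|_V\le\|y-y'\|_V/3\}.$$

We say that $y$ beats $y'$ if $\mathcal F(y,y')$ is accepted. For $z\in Z$, let $\Delta(z)$ be the largest $\|\cdot\|_V$-distance from $z$ to a member of $Z$ that beats it, or zero if there is none. Let $\hat z$ minimize $\Delta$ over $Z$.

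Let $f\in S'$ be the true density, and condition on $Z$. Let $z^*\in Z$ minimize $\|z-\Phi_t(f)\|_V$, and denote the minimum by $e$. Since $\|\hat z-z^*\|_V\le\max\{\Delta(\hat z),\Delta(z^*)\}$, we have

$$\|\hat z-\Phi_t(f)\|_V\le e+\Delta(z^*).$$

Take $t>0$ and $u=(\log L+t)/n$, and suppose that $\|z-z^*\|_V>3\max\{e,\omega_V(u)\}$. Then $f\in\mathcal F(z^*,z)$. Moreover, the targets in the two hypotheses differ by more than $\omega_V(u)$, so $h^2>u$ between them. Thus $z$ beats $z^*$ with probability at most $e^{-t}/L$.

As $\log L\le C\log n$, a union bound and (4.1) yield

$$P\big(\Delta(z^*)>3e+C(1+t)\,\omega_V(n^{-1}\log n)\mid Z\big)\le\exp(-t).$$

Because $(Ee^k)^{1/k}\le2\rho$, the $\|\cdot\|_V$-risk of $\hat z$ is at most $8\rho+C\omega_V(n^{-1}\log n)$ on $S'$. On $S\setminus S'$ it is at most $D$. Lemma 4.2 now bounds $r_{2n}(V)$, and (4.4) completes the proof. $\square$

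**Lemma 4.4** *Put $\delta_j=\inf_{\dim V\le j}\omega_V(1/(2n))$. If $\rho$ is $\lambda$-attainable at $n$, then for every $m\ge1$,*

$$\delta_0\delta_1\cdots\delta_{m-1}\le(32m\rho)^m/\lambda.$$

**Proof:** We may assume $\delta_{m-1}>0$. For $i=1,\dots,m$, choose successively $g_i,g_i'\in\mathcal F$ with $h^2(g_i,g_i')\le1/(2n)$ such that $v_i=\Phi_t(g_i')-\Phi_t(g_i)$ has distance at least $\delta_{i-1}/2$ from the span of $v_1,\dots,v_{i-1}$. Put

$$f_\theta=\frac1m\sum_{i=1}^m\big((1-\theta_i)g_i+\theta_ig_i'\big),\qquad\theta\in[0,1]^m.$$

By joint convexity, any two of these densities satisfy $h^2\le1/(2n)$.

Suppose that an estimator has risk at most $\rho$ at both $f_\theta$ and $f_{\theta'}$. Let $i$ be the last coordinate in which $\theta$ and $\theta'$ differ. By (4.2),

$$|\theta_i-\theta_i'|\,\frac{\delta_{i-1}}{2m}\le\|\Phi_t(f_\theta)-\Phi_t(f_{\theta'})\|\le16\rho.$$

So $|\theta_i-\theta_i'|\le1/x_i$, where $x_i=\delta_{i-1}/(32m\rho)$. Restrict each $\theta_i$ to $\lceil x_i\rceil$ points of $[0,1]$ with mutual distances larger than $1/x_i$. On the resulting grid, any estimator has risk at most $\rho$ at no more than one point. The uniform prior on the grid gives $\lambda\le1/(x_1\cdots x_m)$. $\square$

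The last lemma combines priors for different sample sizes into a single density.

**Lemma 4.5** *Assume Condition B. For all large $j$, let $\rho_j$ fail to be $\lambda_j$-attainable at $n_j$, where $n_j\ge2w_jN_j$ and $w_j>0$. Suppose that $\sum_jw_j<\infty$ and $\sum_jN_j\lambda_j<\infty$. Then every estimator has some $f\in\mathcal F$ with*

$$\min_{n\le N_j}R_n(f)>w_j\rho_j/2\quad\text{for all large }j.$$

**Proof:** After discarding finitely many indices, we have $w_0:=1-\sum_jw_j>0$. Let $\Pi_j$ be a prior that witnesses non-attainability. Draw independent $f_j\sim\Pi_j$, fix $f_0\in\mathcal F$, and put

$$f=w_0f_0+\sum_jw_jf_j\in\mathcal F.$$

The density $f$ depends continuously on $(f_j)_j$. Truncating the loss shows that $R_n$ is lower semicontinuous, so $R_n(f)$ is measurable.

Fix $j$ and $n\le N_j$, and condition on all $f_i$ with $i\ne j$. Then $f=w_jf_j+(1-w_j)g$, where $g$ is fixed and belongs to $\mathcal F$ by Condition B. Lemma 4.1 gives an estimator based on $n_j$ observations whose risk at $f_j$ is at most $2R_n(f)/w_j$. Hence

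$$P\big(R_n(f)\le w_j\rho_j/2\big)\le\lambda_j.$$

These probabilities are summable over all pairs $(j,n)$ with $n\le N_j$. By the Borel–Cantelli lemma, almost every $f$ has the required property. $\square$

**Proof of Theorem 2.1:** (a) Fix a large $N$, and put $a=4s_N$ and $\ell=\lceil\log N\rceil$. It suffices to construct at most $N$ estimators, based on $N$ observations, such that at each $f$ one of them has risk at most $Ca\ell^{5/2}$. We then assign them to the sample sizes $N,\dots,2N-1$. Recurrence follows from (4.4).

By (2.1), $s_N\ge r_{N,\ell-1}/e$. So the smallest $m$ with $r_{N,m}\le a$ satisfies $m<\ell$. If $m=0$, a single nearly minimax estimator suffices. Otherwise, choose subspaces $V_0,\dots,V_{m-1}$ and $W$ with

$$\dim V_j\le j,\qquad r_N(V_j)<2r_{N,j},\qquad\dim W=m,\qquad r_N(W)<2a.$$

We can take $\dim W$ exactly equal to $m$, because $r_{N,m-1}>0$ forces $\dim T\ge m$.

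*Choice of functionals.* Take an Auerbach basis of $W$, and extend its coordinate functionals to $T$ with norm one. This gives a linear map $x:T\to\mathbb R^m$ with

$$|x(y)|_2\le\sqrt m\,\|y\|\quad(y\in T),\qquad\|v\|\le\sqrt m\,|x(v)|_2\quad(v\in W).$$

Choose orthonormal vectors $u_m,u_{m-1},\dots,u_1$, in this order, with $u_j\perp x(V_{j-1})$. This is possible because $u_j$ is subject to at most $(j-1)+(m-j)$ linear constraints. The functionals $\varphi_j=\langle x(\cdot),u_j\rangle$ satisfy

$$|\varphi_j(y)|\le\sqrt m\,\|y\|_{V_{j-1}},\qquad\|y\|\le(1+m)\|y\|_W+m\max_j|\varphi_j(y)|.\tag{4.5}$$

For the second inequality, take $v\in W$ nearest to $y$ and use $\|v\|\le\sqrt m\,(|x(y)|_2+\sqrt m\,\|y-v\|)$.

*Preliminary estimates.* Split the sample into $B=\lceil24k\log N\rceil$ blocks of size $\lfloor N/B\rfloor$. By (4.4), each block gives an estimator whose $\|\cdot\|_{V_{j-1}}$-risk is at most $16Br_{N,j-1}$. Apply $\varphi_j$ to these $B$ estimators, and let $t_j$ be the median of the results. Put $\tau=64B\sqrt m\,a$. By (4.5) and the inequalities of Markov and Hoeffding,

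$$|t_j-\varphi_j(\Phi_t(f))|\le\tau\,r_{N,j-1}/a,\qquad j=1,\dots,m,\tag{4.6}$$

except with probability at most $me^{-B/8}\le mN^{-3k}$.

*Guessing residues.* Put $M_j=\lceil3r_{N,j-1}/a\rceil$. Since $r_{N,j-1}>a$, we have

$$M_1\cdots M_m\le(4/a)^m\,r_{N,0}\cdots r_{N,m-1}\le N.$$

For each vector of residues $\nu_j$ modulo $M_j$, we define an estimator. Let $\hat z_j$ be the integer congruent to $\nu_j$ that is nearest to $t_j/\tau$. Start from an estimator $\hat y$ with $\|\cdot\|_W$-risk at most $2a$. Add to it the unique element of $W$ that makes $\varphi_j$ equal to $\tau\hat z_j$ for every $j$. If the result is farther than $2D$ from a fixed $y_0\in\Phi_t(\mathcal F)$, replace it by $y_0$. This last step does not increase the error and bounds it by $3D$.

Given $f$, let $z_j$ be an integer nearest to $\varphi_j(\Phi_t(f))/\tau$, and consider the estimator with $\nu_j\equiv z_j$. On the event (4.6),

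$$|t_j/\tau-z_j|\le r_{N,j-1}/a+1/2<M_j/2,$$

so $\hat z_j=z_j$ for all $j$. By (4.5) and (4.3), the risk at $f$ is at most

$$2(1+m)a+m\tau/2+3DmN^{-3}\le Ca\ell^{5/2}.$$

By Lemma 4.2, all the estimators used here can be taken non-randomized, at the price of larger constants.

(b) Let $n$ be large, and put $\ell=\lceil\log n\rceil$ and $\lambda=n^{-1}(\log n)^{-4/3}$. Suppose that $\rho$ is $\lambda$-attainable at $n$, and write $\rho'=\rho+Dn^{-3}$. Apply Lemma 4.3 and (4.1), and take the infimum over $V$. This gives

$$r_{n,j}\le C\max\{\rho',\ \delta_j\log n\},\qquad j\ge0.$$

Fix $m\le\ell$. Since $(\delta_j)_j$ is nonincreasing, the indices $j<m$ with $\delta_j\log n>\rho'$ form an initial segment. If this segment is not empty, we apply Lemma 4.4 with its length in place of $m$. In either case,

$$r_{n,0}\cdots r_{n,m-1}\le(Cm\rho'\log n)^m/\lambda.$$

Hence the $m$th term in (2.1) is at most $C\rho'(\log n)\,m(\log n)^{4/(3m)}$. On $[1,\ell]$, the function $m\mapsto m(\log n)^{4/(3m)}$ attains its maximum at an endpoint, so it is at most $C(\log n)^{4/3}$.

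The geometric means of $r_{n,0},\dots,r_{n,m-1}$ are nonincreasing in $m$. Therefore the terms with $m>\ell$ exceed the $\ell$th term by at most the factor $n^{1/\ell}\le e$. Altogether,

$$s_n\le C(\rho+Dn^{-3})(\log n)^{7/3}.$$

In view of (4.3), there is some $c>0$ such that $cs_n(\log n)^{-7/3}$ is not $\lambda$-attainable at any large $n$.

Now apply Lemma 4.5 with $n_j=N_j=2^j$, $w_j=j^{-4/3}$ and $\lambda_j=2^{-j}(j\log2)^{-4/3}$. Together with (4.4), it yields some $f\in\mathcal F$ with

$$R_n(f)\ge c\,s_n(\log n)^{-11/3}\quad\text{for all large }n.\qquad\square$$

**Proof of Corollary 2.2:** The first two assertions and the lower bound in (2.2) follow from (2.1) and the monotonicity of $r_{n,j}$ in $j$. For the upper bound, the terms of index $i\le m$ are at most $r_nn^{-1/m}$. For $i>m$, the $i$th power of the $i$th term is at most $(r_nn^{-1/m})^m\,r_{n,m}^{\,i-m}$.

If $s_n=r_nn^{-o(1)}$, the upper bound forces $r_{n,m}\ge s_n$ for large $n$. The converse follows from the lower bound, since $m$ is arbitrary. $\square$

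**Proof of Theorem 2.3:** By Lemma 4.3 with $V=\{0\}$ and by (4.3), there is some $c>0$ such that $cr_n$ is not $n^{-4}$-attainable at any large $n$. In (a) and (b) we apply Lemma 4.5 with $\rho_j=cr_{n_j}$ and $\lambda_j=n_j^{-4}$.

(a) Choose increasing integers $N_j\ge2^j$ such that $a_n\le4^{-j}$ for $n>N_{j-1}$ and all large $j$. Take $n_j=N_j$ and $w_j=2^{-j}$. The resulting density satisfies $R_n(f)\ge c'2^{-j}$ for $N_{j-1}<n\le N_j$ and large $j$. Hence $R_n(f)/a_n\to\infty$.

(b) By (2.3) and monotonicity, the numbers $x_j=(2^{\alpha j}a_{2^{j-1}})^{1/(1-\alpha)}$ are summable. Choose summable $w_j\ge2^{-j/2}$ with $w_j/x_j\to\infty$. Put $N_j=2^j$ and $n_j=\lceil2^{j+1}w_j\rceil$, so that $N_j\lambda_j\le2^{-j}$. For large $j$ and $2^{j-1}<n\le2^j$, we obtain

$$R_n(f)\ge c'w_j^{1-\alpha}2^{-\alpha j}\ge c'(w_j/x_j)^{1-\alpha}a_n.$$

(c) Let $\mathcal F$ consist of the densities on $(0,\infty)$ that take a constant value $p_i$ on each interval $(i-1,i]$. Put $\Phi_d=\mathrm{Id}$, $\Phi_t(f)=(p_i)_i$ and $\|p\|=\sum_ii^{-\alpha}|p_i|$. The class is closed and convex, and $\omega(u)\le(8u)^{1/2}$. The minimax $\ell_1$-risk for distributions on $n$ points is bounded away from zero, by Assouad's lemma. Hence $r_n\ge cn^{-\alpha}$, and the assumptions of the theorem hold.

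Estimate $p$ by the relative frequencies. For $j\ge0$, put

$$q_j=\sum_{2^j\le i<2^{j+1}}p_i,\qquad v_j=\sum_{i\ge0}2^{-|i-j|/2}q_i,\qquad t_j=j-\log_2v_j.$$

Then $q_j\le v_j$, $\sum_jv_j\le6$ and $t_{j+1}-t_j\ge1/2$. We use $E|\hat p_i-p_i|\le\min\{2p_i,(p_i/n)^{1/2}\}$ and the Cauchy–Schwarz inequality. With $\kappa=\min\{\alpha,1/2-\alpha\}$, they give

$$2^{\alpha l}R_{2^l}(f)\le2\sum_j2^{\alpha(l-j)}\min\{v_j,(v_j2^{j-l})^{1/2}\}\le2\sum_jv_j^{1-\alpha}\,2^{-\kappa|l-t_j|}.$$

The matrix $(2^{-\kappa|l-t_j|})_{l,j}$ has bounded row and column sums. So Jensen's inequality yields

$$\sup_{f\in\mathcal F}\sum_l\big(2^{\alpha l}R_{2^l}(f)\big)^{1/(1-\alpha)}<\infty.$$

In particular, $r_n=O(n^{-\alpha})$. If some $f$ had $R_{2^l}(f)\ge a_{2^l}$ for all large $l$, then this bound and the monotonicity of $(a_n)_n$ would imply (2.3). Hence (1.2) holds whenever (2.3) fails. $\square$

## References

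[1] Antos, A., Györfi, L. and Kohler, M., *Lower bounds on the rate of convergence of nonparametric regression estimates*. J. Statist. Plann. Inf. 83 (2000), pp. 91–100.

[2] Antos, A. and Lugosi, G., *Strong minimax lower bounds for learning*. Machine Learning 30 (1998), pp. 31–56.

[3] Ball, K., *The plank problem for symmetric bodies*. Invent. Math. 104 (1991), pp. 535–543.

[4] Barron, A. and Hengartner, N., *Information theory and superefficiency*. Ann. Statist. 26 (1998), pp. 1800–1825.

[5] Birgé, L., *On estimating a density using Hellinger distance and some other strange facts*. Probab. Theory Relat. Fields 71 (1986), pp. 271–291.

[6] Birgé, L., *Model selection via testing: an alternative to (penalized) maximum likelihood estimators*. Ann. Inst. H. Poincaré Probab. Statist. 42 (2006), pp. 273–325.

[7] Bousquet, O., Hanneke, S., Moran, S., van Handel, R. and Yehudayoff, A., *A theory of universal learning*. Proc. STOC (2021); arXiv:2011.04483.

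[8] Bousquet, O., Hanneke, S., Moran, S., Shafer, J. and Tolstikhin, I., *Fine-grained distribution-dependent learning curves*. arXiv:2208.14615 (2022).

[9] Brown, L. D., Low, M. G. and Zhao, L. H., *Superefficiency in nonparametric function estimation*. Ann. Statist. 25 (1997), pp. 2607–2625.

[10] Devroye, L., *Another proof of a slow convergence result of Birgé*. Statist. Probab. Lett. 23 (1995), pp. 63–67.

[11] Donoho, D. L. and Liu, R. C., *Geometrizing rates of convergence II*. Ann. Statist. 19 (1991), pp. 633–667.

[12] Fan, K., *Minimax theorems*. Proc. Nat. Acad. Sci. USA 39 (1953), pp. 42–47.

[13] Fraysse, A., *Why minimax is not that pessimistic*. ESAIM Probab. Stat. 17 (2013), pp. 472–484.

[14] Gordon, Y., König, H. and Schütt, C., *Geometric and probabilistic estimates for entropy and approximation numbers of operators*. J. Approx. Theory 49 (1987), pp. 219–239.

[15] Le Cam, L., *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

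[16] Meister, A., *Uniform and individual convergence rates for convex density classes*. Statistics & Decisions 26 (2008), pp. 25–34.

[17] Mityagin, B. S., *Approximate dimension and bases in nuclear spaces*. Russian Math. Surveys 16 (1961), pp. 59–127.

[18] Müller, V. and Vršovský, J., *Orbits of linear operators tending to infinity*. Rocky Mountain J. Math. 39 (2009), pp. 219–230.

[19] Pinkus, A., *n-Widths in Approximation Theory*. Springer, 1985.
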